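# DATA-DRIVEN SAFETY VERIFICATION OF POMDPS AT SMALL RISK: SAMPLE COMPLEXITY LINEAR IN THE HORIZON AND POLYLOGARITHMIC IN THE INVERSE RISK

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much observation data is needed to certify that an unknown partially observable Markov decision process (POMDP), run under a finite-state controller, violates a horizon-$T$ automaton specification with probability at most $\delta_{\rm unsafe}$. The data are independent short trajectories or one mixing trajectory. A recent PAC bound for this problem is exponential in $T$, and known total-variation bounds for spectral learning are quadratic in $T$. Both require at least of order $\delta_{\rm unsafe}^{-2}$ samples. We prove that, at a fixed relative margin and confidence, $O(T\ell+\ell^\kappa)$ samples suffice, where $\ell=\ln(e/\delta_{\rm unsafe})$ and $\kappa$ depends only on the numbers of hidden states and observations. The bound does not depend on the specification. It is uniform over systems of given size, Hankel conditioning and smallest nonzero probability, and the hidden parameters need not be identifiable. We also prove that the term $T\ell$ is optimal and that a term of the form $\ell^\kappa$ is necessary. The main tool is an inequality that converts additive accuracy on finitely many short words into relative accuracy on rare events of any length.

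## 1 Introduction

A safety-critical controller must fail very rarely over a long mission. When the dynamics are unknown, this has to be established from recorded outputs, which may be much shorter than the mission and may contain no failure.

Anonymous (2027) showed that safety certificates for a POMDP under a finite-state controller can be learned from such records by estimating a weighted finite automaton (WFA). Their main theorem uses $c(1+\sqrt{\ln(1/\delta)})^2/\Delta_T^2$ samples, where $\Delta_T$ is the safety margin and $1-\delta$ is the confidence. This bound has two limitations. First, for an observation alphabet $\mathcal O$, the constant $c$ contains the factor $|\mathcal O|^{2T}$ and grows with the specification automaton. Second, the margin of a safe system is at most the risk tolerance $\delta_{\rm unsafe}$, so the bound is at least of order $\delta_{\rm unsafe}^{-2}$. We remove both limitations under the same sampling and rank assumptions.

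**Related work: Spectral learning over long horizons.** Hsu et al. (2012) learn the length-$T$ distribution of a full-rank hidden Markov model (HMM) to total variation $\varepsilon$ from $O(T^2/\varepsilon^2)$ short windows. Fanizza et al. (2023) obtain this rate for general well-conditioned processes of finite rank. These results already give certificates that are quadratic in $T$, with explicit constants and efficient algorithms. Their errors are additive, so the factor $\delta_{\rm unsafe}^{-2}$ remains.

**Related work: Statistical verification and rare events.** Counting violations (Hérault et al., 2004) needs runs of length $T$, and at least of order $1/\delta_{\rm unsafe}$ of them. Daca et al. (2016) verify Markov chains given a lower bound on their nonzero transition probabilities, a parameter that we also use. Bazille et al. (2020) learn one Markov chain that is accurate for many properties. In both works the states are visible. Huang et al. (2024) study how errors in an input distribution affect rare-event probabilities for independent sums.

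**Related work: Stability of hidden models.** Abraham et al. (2021) bound the Kullback–Leibler rate between two-state HMMs on a restricted parameter set. Wieczyński (2026) proves Lipschitz recovery of unifilar models from block distributions. In our setting, models with different graphs and distant parameters can have the same output law, and forbidden transitions can prevent the filter from forgetting its initial state. We therefore compare output laws directly.

**Summary of contributions.** **(1)** We construct a certificate whose sample complexity is linear in $T$, polylogarithmic in $1/\delta_{\rm unsafe}$ at fixed relative margin, and independent of the specification. **(2)** We prove the underlying stability inequality, which also improves $T^2$ to $T$ for learning the HMMs in our classes in total variation. **(3)** We prove a matching lower bound for the leading term and show that the second term cannot be dropped.

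Section 2 sets up the problem, Section 3 gives the results, and Section 4 discusses their limits. Appendices A and B contain the error analysis and the lower bounds.

## 2 Problem Formulation

### 2.1 Notation

We write $\mathcal O^*$ for the finite words over $\mathcal O$, $\epsilon$ for the empty word, and $|w|$ for length. For matrices $(A_o)_{o\in\mathcal O}$ and $w=o_1\cdots o_t$, put $A_w=A_{o_t}\cdots A_{o_1}$. The spectral norm is $\|\cdot\|$, and $\sigma_n$ is the $n$-th largest singular value. For a random variable, $\|\cdot\|_r$ is the $L^r$ norm.

The word function $P$ of a process assigns to $w$ the probability that the output begins with $w$. We write $P(v\mid u)=P(uv)/P(u)$, and $P(E)=\sum_{w\in E}P(w)$ for $E\subseteq\mathcal O^T$.

### 2.2 POMDP under a Finite-State Controller

Let $\mathbf X_t$ be the pair formed by the state of a finite POMDP and the state of its controller, and let $\mathbf O_t$ be the observation. Averaging over the action makes the closed loop an edge-emitting HMM. It has an initial distribution $\mu$ and matrices
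$$[S_o]_{x'x}=\mathbb P(\mathbf X_{t+1}=x',\ \mathbf O_{t+1}=o\mid \mathbf X_t=x).$$
Its word function is $M(w)=\mathbf 1^\top S_w\mu$, and its hidden transition matrix is $S=\sum_oS_o$. Conversely, every such word function comes from a POMDP with one action, whose state records the hidden state and the last symbol.

### 2.3 Finite-Horizon Safety Specification

A specification consists of a deterministic finite automaton (DFA) over $\mathcal O$ and a horizon $T\ge1$. Let $E_T$ be the set of rejected words of length $T$. The satisfaction probability and the margin are
$$p_T=1-M(E_T),\qquad \Delta_T=p_T-(1-\delta_{\rm unsafe}).$$
The system is safe if $\Delta_T\ge0$.

### 2.4 Data-Driven Verification Problem

The data are either $N$ independent trajectories of length $L$, or one trajectory of length $N+L-1$. The following two assumptions are those of Anonymous (2027).

**Assumption 2.1 (Hankel basis).** The infinite matrix $[M(uv)]_{v,u}$ has rank $n$. We are given suffixes $\alpha=\{v_1,\dots,v_n\}$ and prefixes $\beta=\{u_1,\dots,u_n\}$ for which $H^M=[M(u_jv_i)]_{ij}$ is invertible. With
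$$\mathcal W=\{u_jv_i,\ u_jov_i,\ u_j,\ v_i: i,j\le n,\ o\in\mathcal O\},\qquad L_H=\max_{w\in\mathcal W}|w|,$$
we have $L\ge L_H$.

**Assumption 2.2 (Single trajectory only).** The hidden chain is stationary. For given $\mathscr C>0$ and $\theta\in(0,1)$, all distributions $\nu,\nu'$ and all $t\ge1$ satisfy $\|S^t(\nu-\nu')\|_1\le\mathscr C\theta^t\|\nu-\nu'\|_1$.

**Definition 2.3 (Certificate).** A map $\Gamma_N$ from datasets to $\{0,1\}$ is a safety certificate for $M$ at level $\delta$ if $\mathbb P(\Gamma_N=1)<\delta$ when $\Delta_T<0$, and $\mathbb P(\Gamma_N=0)<\delta$ when $\Delta_T>0$.

We want one rule and one sample bound for a whole class of systems.

**Definition 2.4 (Model class).** For $d\ge1$ and $\lambda\in(0,1]$, let $\mathfrak M(d,\lambda)$ be the set of word functions $P$ such that:

1. $P$ is generated by an HMM with at most $d$ states in which every nonzero entry of $\mu$ and of the $S_o$ is at least $\lambda$;
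2. $P$ has Hankel rank $n$ and $\sigma_n(H^P)\ge\lambda$.

Every finite closed loop satisfying Assumption 2.1 belongs to some $\mathfrak M(d,\lambda)$. The positions of the zero entries are unknown, and $n$ may be smaller than $d$.

## 3 Main Result

**Theorem 3.1 (Learnability at small risk).** *Fix $\mathcal O,\alpha,\beta,d,\lambda$ and, in the single-trajectory regime, $\mathscr C$ and $\theta$. There are a constant $c$ depending only on these, and an exponent $\kappa$ depending only on $d$ and $|\mathcal O|$, with the following property. For every horizon $T$, every DFA, all $\delta,\delta_{\rm unsafe}\in(0,1)$ and every $M\in\mathfrak M(d,\lambda)$, the rule $\Gamma_N$ of Section 3.4 satisfies:*

1. *if $\Delta_T<0$, then $\mathbb P(\Gamma_N=1)<\delta$ for every $N$;*
2. *if $\Delta_T>0$, then $\mathbb P(\Gamma_N=0)<\delta$ for every $N\ge m_{\rm cert}$, where*

$$m_{\rm cert}=c\,(T\ell+\ell^\kappa)\left(\frac{\delta_{\rm unsafe}}{\Delta_T}\right)^2\ln\frac2\delta,\qquad \ell=\ln\frac e{\delta_{\rm unsafe}}.\tag{1}$$

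Since $\delta_{\rm unsafe}^2\ell^\kappa$ is bounded, (1) is always $O(T\ln(2/\delta)/\Delta_T^2)$. The gain is larger at small risk. The table compares the bounds for a fixed class and confidence, when the violation probability is at most half the tolerance.

| Method | Trajectory length | Number of trajectories |
|---|---|---|
| Anonymous (2027), fixed DFA | $L_H$ | $e^{O(T)}\delta_{\rm unsafe}^{-2}$ |
| Total-variation spectral bounds | constant | $O(T^2\delta_{\rm unsafe}^{-2})$ |
| Counting violations | $T$ | $O(\delta_{\rm unsafe}^{-1})$ |
| Theorem 3.1 | $L_H$ | $O(T\ell+\ell^\kappa)$ |

Both terms in (1) are needed.

**Theorem 3.2 (Lower bounds).** *Let $\mathcal O=\{0,1\}$ and $\delta<1/4$. The following hold in both sampling regimes.*

*(a) Let $\alpha=\beta=\{\epsilon\}$, $2e^{-T/8}\le\delta_{\rm unsafe}\le1/200$ and $0<\Delta\le\delta_{\rm unsafe}/2$. There are a DFA and two members of $\mathfrak M(1,1/4)$ with margins $\pm\Delta$ such that any certificate for both requires*
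$$N\ge\frac{T\ell}{144L}\left(\frac{\delta_{\rm unsafe}}{\Delta}\right)^2\ln\frac1{4\delta}.$$

*(b) For each $d\ge2$ there are $\alpha,\beta$, mixing constants, a DFA and $\lambda,c'>0$ with the following property. For all large $T$, there are a tolerance with $\ell=\Theta(T)$ and two members of $\mathfrak M(d,\lambda)$ with margins $\pm\Delta$, where $\Delta\ge c'\delta_{\rm unsafe}$, such that any certificate for both requires*
$$N\ge \frac{c'\ell^{2d}}L\ln\frac1{4\delta}.$$

For fixed $L$, part (a) matches (1) jointly in horizon, tolerance, margin and confidence, throughout its stated range, when $T\ge\ell^{\kappa-1}$ and $\delta\le1/8$. Part (b) shows that $\kappa\ge2d$ is necessary.

### 3.1 WFA Representation of POMDPs

For $P\in\mathfrak M(d,\lambda)$, write $H=H^P$ and $H_w=[P(u_jwv_i)]_{ij}$. The Ho–Kalman realization is
$$A_o=H^{-1}H_o,\qquad B=H^{-1}[P(v_i)]_i,\qquad C=[P(u_j)]_j,$$
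where $B$ is a column and $C$ is a row. Because $H$ has the full Hankel rank, the standard factorization (Balle et al., 2014) gives, for every $w$,
$$P(w)=CA_wB,\qquad HA_w=H_w,\qquad HA_wB=[P(wv_i)]_i.\tag{2}$$

Put $\|P-Q\|_{\mathcal W}=\max_{w\in\mathcal W}|P(w)-Q(w)|$. Since $\|H^{-1}\|\le1/\lambda$, the matrices $A_o,B,C$ are uniformly bounded on $\mathfrak M(d,\lambda)$ and Lipschitz for this distance.

### 3.2 Learning a Set of Models

Let $\widehat{\mathbf M}(w)$ be the fraction of the $N$ trajectories, or of the $N$ sliding windows, that begin with $w$. For $*\in\{{\rm iid},{\rm st}\}$, define
$$K_*(\delta,N)=k_*\sqrt{\frac{\ln(2|\mathcal W|/\delta)}N},\qquad k_{\rm iid}=1,\qquad k_{\rm st}=2\sqrt{L_H+1}\Big(L_H+1+\frac{\mathscr C}{1-\theta}\Big).$$
We retain all models that fit these frequencies:
$$\mathfrak C(d,\lambda)=\{Q\in\mathfrak M(d,\lambda):\|Q-\widehat{\mathbf M}\|_{\mathcal W}\le K_*(\delta,N)\}.$$

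**Lemma 3.3.** *With probability greater than $1-\delta$, $\|M-\widehat{\mathbf M}\|_{\mathcal W}\le K_*(\delta,N)$.*

The standard proof is in Appendix A.1.

### 3.3 Estimating $p_T$

The next theorem shows that every retained model estimates $1-p_T$ with small relative error.

**Theorem 3.4 (Relative stability).** *There are $\kappa=\kappa(d,|\mathcal O|)$ and $c_0=c_0(\mathcal O,\alpha,\beta,d,\lambda)$ such that, for all $P,Q\in\mathfrak M(d,\lambda)$, all $T\ge1$, all $E\subseteq\mathcal O^T$ and all real $r\ge1$,*
$$|P(E)-Q(E)|\le c_0\,\|P-Q\|_{\mathcal W}\,\sqrt{Tr+r^\kappa}\;\big(P(E)+Q(E)+e^{-r}\big).\tag{3}$$

Taking $r=1$ bounds the total variation distance at length $T$ by $O(\sqrt T\,\|P-Q\|_{\mathcal W})$. Thus $O(T/\varepsilon^2)$ windows of constant length suffice to learn the length-$T$ law to accuracy $\varepsilon$.

The proof, in Appendices A.2–A.5, has three steps. An algebraic argument bounds the relative error on each word by a polynomial in its length. We then show that the minimal WFA forgets its past exponentially fast on average, even when the hidden filter does not. Finally, these facts control the increments of the martingale $(P-Q)/(P+Q)$, whose cancellations give the factor $\sqrt T$.

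### 3.4 Proof of Theorem 3.1: Construction of $\Gamma_N$

Set $\Gamma_N=1$ if $\mathfrak C(d,\lambda)$ is nonempty and each of its members $Q$ satisfies $Q(E_T)\le\delta_{\rm unsafe}$. Otherwise set $\Gamma_N=0$. The rule does not use $c_0$ or $\kappa$.

*Proof of Theorem 3.1.* Work on the event of Lemma 3.3, on which $M\in\mathfrak C(d,\lambda)$. If $\Delta_T<0$, then $M$ itself forces $\Gamma_N=0$.

Suppose $\Delta_T>0$, and let $Q\in\mathfrak C(d,\lambda)$. Then $\|Q-M\|_{\mathcal W}\le2K_*$. If $c$ is large enough, $N\ge m_{\rm cert}$ gives
$$\zeta:=2c_0K_*\sqrt{T\ell+\ell^\kappa}\le\frac{\Delta_T}{5\delta_{\rm unsafe}}\le\frac15.$$
Both $M(E_T)$ and $e^{-\ell}$ are at most $\delta_{\rm unsafe}$. By (3) with $r=\ell$, the error $x=|Q(E_T)-M(E_T)|$ satisfies $x\le\zeta(3\delta_{\rm unsafe}+x)$. Hence $x\le\frac34\Delta_T$, so $Q(E_T)<\delta_{\rm unsafe}$ and $\Gamma_N=1$. □

The event used here does not involve the specification. The guarantees therefore hold simultaneously for all horizons, automata and tolerances, including those chosen after seeing the data. Knowledge of $d$ and $\lambda$ can also be dispensed with.

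**Corollary 3.5 (Unknown class).** *Apply the rule to $\mathfrak C(j,1/j)$ for the least $j$ that makes this set nonempty, and output $0$ if there is no such $j$. For $M\in\mathfrak M(d,\lambda)$, this is a certificate at level $\delta$ whenever $N\ge m_{\rm cert}$. Here (1) is read with $\bar q=\max\{\delta_{\rm unsafe},1-p_T\}$ in place of $\delta_{\rm unsafe}$, with $\Delta_T$ unchanged, and with the constants of $\mathfrak M(j_0,1/j_0)$ for $j_0=\max\{d,\lceil1/\lambda\rceil\}$.*

*Proof.* The classes $\mathfrak M(j,1/j)$ increase with $j$. On the event of Lemma 3.3, the selected index is at most $j_0$, so $M$ and all retained $Q$ lie in $\mathfrak M(j_0,1/j_0)$. Since $|\Delta_T|\le\bar q$, the preceding calculation gives $|Q(E_T)-M(E_T)|\le\frac34|\Delta_T|$. Every retained model is therefore on the same side of the threshold as $M$. □

## 4 Discussion and conclusions

Theorem 3.1 certifies events that are far too rare to appear in the data. This is possible because, in a fixed finite model, a very rare event is composed of many steps that are individually not rare. Two examples show that the constant must accordingly depend on the smallest nonzero probability.

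1. Let the specification forbid the symbol $1$, and let $\delta_{\rm unsafe}\le1/4$. Compare independent symbols with $\mathbb P(1)=0$ and with $\mathbb P(1)=x$, where $1-(1-x)^T=2\delta_{\rm unsafe}$. Then $x\le4\delta_{\rm unsafe}/T$, and the two data laws are within total variation $NLx$. A certificate for both needs $NL\ge(1-2\delta)T/(4\delta_{\rm unsafe})$.
2. Let two initially equiprobable states emit $1$ with probabilities $1/4$ and $3/4$, and switch with probability either $0$ or $1/T$. Both models have rank two and are well conditioned for large $T$. The two halves of a run have different majorities with probability $o(1)$ in the first model and $\Omega(1)$ in the second. For fixed $L$, the window laws have $\chi^2$ divergence $O(T^{-2})$. Hence $\Omega(T^2)$ independent windows are needed.

Our improvement concerns the dependence on the horizon, the tolerance and the specification. Unlike the constants in the spectral bounds, our $c$ and $\kappa$ are not explicit, because the proof uses resolution of singularities. The rule also solves a polynomial feasibility problem in the HMM parameters, and we do not claim that it is efficient in $d$. Determining the smallest valid $\kappa$, which is at least $2d$ for $d\ge2$, remains open.

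## A Error Analysis

After proving Lemma 3.3, we propagate the error from $\mathcal W$ to individual words, then to one-step predictions, and finally to events.

### A.1 Sample Bounds for Word Frequencies

*Proof of Lemma 3.3.* Fix a nonempty $w\in\mathcal W$. For independent trajectories, Hoeffding's inequality gives
$$\mathbb P\big(|\widehat{\mathbf M}(w)-M(w)|>K_*\big)\le2\Big(\frac{\delta}{2|\mathcal W|}\Big)^2<\frac\delta{|\mathcal W|}.\tag{4}$$

For a single trajectory, take the Doob martingale of $N\widehat{\mathbf M}(w)$ that reveals $\mathbf X_0$ at step $0$ and $(\mathbf X_t,\mathbf O_t)$ at step $t$. Consider the contribution of the window $\mathbf O_{s+1:s+|w|}$ to the increment at step $t$. It vanishes if $s+|w|<t$. It is at most $1$ in absolute value if $t-|w|\le s\le t$, and at most $\mathscr C\theta^{s-t}$ if $s>t$, by Assumption 2.2.

Thus there are at most $(L_H+1)N$ increments, each bounded by $L_H+1+\mathscr C/(1-\theta)$. The mean is $NM(w)$ by stationarity, so Azuma's inequality gives (4). A union bound over $\mathcal W$ finishes the proof. □

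For the rest of this appendix, fix $P,Q\in\mathfrak M(d,\lambda)$ and put $\eta=\|P-Q\|_{\mathcal W}$. We assume $\eta>0$, since otherwise $P=Q$ by (2). The symbol $\lesssim$ hides constants depending only on $\mathcal O,\alpha,\beta,d,\lambda$. Objects defined for $P$ are defined in the same way for $Q$, with superscripts when needed.

### A.2 Relative Error on Individual Words

We use the principalization theorem of Hironaka (1964) in the following form. For every nonzero ideal $I\subseteq\mathbb C[z_1,\dots,z_p]$, there are a complex manifold $\mathcal Y$ and a proper surjective holomorphic map $\pi:\mathcal Y\to\mathbb C^p$ such that, near each point of $\mathcal Y$, the pullback of $I$ is generated by one monomial in suitable local coordinates. This gives a division estimate of a classical type.

**Lemma A.1.** *Let $I=(g_1,\dots,g_s)$ be a nonzero ideal of $\mathbb C[z_1,\dots,z_p]$. There are $c_I$ and $k\ge1$ such that, for all $f\in I$, $\|z\|_\infty\le1$ and $\rho\in(0,1]$,*
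$$|f(z)|\le c_I\,\rho^{-k}\max_i|g_i(z)|\sup_{\|z'-z\|_\infty\le\rho}|f(z')|.$$

*Proof.* The preimage under $\pi$ of the closed unit polydisc is compact. Cover it by finitely many coordinate polydiscs $\{\|y\|_\infty<1\}$ such that, on a neighborhood of $\{\|y\|_\infty\le2\}$,
$$g_i\circ\pi=y^ah_i,\qquad y^a=\sum_ib_i\,(g_i\circ\pi),$$
where $y^a$ is a monomial and the $h_i,b_i$ are holomorphic. Let $c_\pi\ge1$ be a common Lipschitz constant for $\pi$ on the larger polydiscs.

Write $z=\pi(y)$ with $\|y\|_\infty<1$ in one of these charts. Then $f\circ\pi=y^ah$ with $h$ holomorphic. Put $\tau=\rho/c_\pi$. Around each coordinate $y_j$, take a circle of radius $\tau$ if $|y_j|\le\tau/2$, and of radius $\tau/4$ otherwise. On the product of these circles, every coordinate has modulus at least $\tau/4$, and $\pi$ stays within $\rho$ of $z$. Cauchy's formula gives
$$|h(y)|\le(4/\tau)^{|a|}\sup_{\|z'-z\|_\infty\le\rho}|f(z')|.$$
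Since the $b_i$ are bounded, $|y^a|$ is at most a constant times $\max_i|g_i(z)|$. Take $k\ge1$ at least as large as every $|a|$. □

We apply this to the ideal of all word-probability differences. The device is analogous to the use of Bautin ideals in Françoise & Yomdin (1997).

**Lemma A.2.** *There is $k=k(d,|\mathcal O|)\ge1$ such that, for every word $w$,*
$$|P(w)-Q(w)|\lesssim\eta\,(1+|w|)^k\,(P(w)+Q(w)).$$

*Proof.* Choose HMMs for $P$ and $Q$ as in Definition 2.4. There are finitely many pairs of zero patterns, so we may fix one. Let $z\in[\lambda,1]^p$ list the nonzero parameters of both models.

Treat these parameters as independent complex variables, and let $f_w$ be the difference of the two polynomials $\mathbf 1^\top S_w\mu$. The ideal generated by all $f_w$ is nonzero, since $f_\epsilon\ne0$. By Hilbert's basis theorem, it is generated by finitely many $f_u$, chosen in terms of the patterns alone. For these words, Section 3.1 gives $|f_u(z)|\lesssim\eta$.

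Take $\rho=\lambda/(1+|w|)$. If $\|z'-z\|_\infty\le\rho$, then $|z'_j|\le z_j(1+1/(1+|w|))$. Each hidden path contributes a monomial of degree $1+|w|$, so $|f_w(z')|\le e\,(P(w)+Q(w))$. Now apply Lemma A.1. □

### A.3 Forgetting in the WFA Realization

Discard the unreachable hidden states, and let $P_x$ be the word function started from state $x$. Define the reference law
$$P_*(v)=\frac1d\sum_{|u|<d}P(uv)=CA_vB_*,\qquad B_*=\frac1d\sum_{|u|<d}A_uB.$$
It is generated by the same HMM started from $\mu_*=d^{-1}\sum_{i<d}S^i\mu$. This distribution gives each state mass at least $\lambda^d/d$. Hence $P_x\lesssim P_*$, and conditioning on the hidden state after $u$ gives
$$P(uv)\lesssim P(u)P_*(v),\qquad P_*(uv)\lesssim P_*(u)P_*(v).\tag{5}$$

Let $\Lambda_v$ be the matrix of $2\times2$ minors of $A_v$, with $\Lambda_v=0$ if $n=1$. By the Cauchy–Binet formula, $\Lambda_{uv}=\Lambda_v\Lambda_u$. Put
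$$D(v)=\|\Lambda^P_v\|+\|\Lambda^Q_v\|+\eta^{-1}\|\Lambda^P_v-\Lambda^Q_v\|.$$

The next proof combines two known ideas: submultiplicativity of second exterior powers, used for quantum trajectories by Benoist et al. (2017), and the information bound on hidden memory of Sharan et al. (2016).

**Lemma A.3.** *There is $\gamma\in(0,1]$, depending only on the class, such that $\sum_{|v|=m}D(v)^{1/2}\lesssim e^{-2\gamma m}$ for all $m\ge0$.*

*Proof.* The sequence $a_m=\sum_{|v|=m}\|\Lambda_v\|^{1/2}$ is submultiplicative, and $a_0,a_1\lesssim1$. If $P_*(v)=0$, then $A_v=0$ by (2) and (5). For the other words, set
$$g(v)=\sum_{x,i}\big|P_x(vv_i)-P_x(v)P_*(v_i\mid v)\big|\lesssim P_*(v).$$
The matrix $H_v$ differs entrywise by at most $g(v)$ from $[P(u_jv)P_*(v_i\mid v)]_{ij}$. The latter has rank at most one and entries $\lesssim P_*(v)$. Thus every $2\times2$ minor of $H_v$ has absolute value $\lesssim P_*(v)g(v)$. Since $A_v=H^{-1}H_v$, the Cauchy–Schwarz inequality gives
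$$a_m\lesssim\sum_{|v|=m}\sqrt{P_*(v)g(v)}\le\Big(\sum_{|v|=m}g(v)\Big)^{1/2}.$$

Start the HMM from $\mu_*$, and consider the conditional mutual information
$$I_m=I(\mathbf X_0;\mathbf O_{m+1:m+L_H}\mid\mathbf O_{1:m}).$$
Pinsker's inequality, Jensen's inequality and $\mu_*(x)\ge\lambda^d/d$ give $\sum_{|v|=m}g(v)\lesssim\sqrt{I_m}$. The chain rule gives $\sum_{i=1}^bI_{iL_H}\le\ln d$ for every $b$. Therefore some $m\in[1,bL_H]$ has $a_m\lesssim(\ln d/b)^{1/4}$, which is at most $1/2$ for a sufficiently large constant $b$. By submultiplicativity, $a_m\lesssim e^{-3\gamma m}$ for a constant $\gamma\in(0,1]$.

Finally, telescope the products and use $\|\Lambda_o^P-\Lambda_o^Q\|\lesssim\eta$:
$$\sum_{|v|=m}\|\Lambda^P_v-\Lambda^Q_v\|^{1/2}\lesssim\sqrt\eta\sum_{t=1}^ma^P_{m-t}\,a^Q_{t-1}\lesssim\sqrt\eta\,m\,e^{-3\gamma m}.$$
Adding the three contributions proves the lemma. □

### A.4 Error Propagation through One-Step Predictions

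From now on, the observations have law $G=(P+Q)/2$. Let $\mathcal F_t=\sigma(\mathbf O_{1:t})$, taken to be trivial for $t\le0$. The process
$$R_t=\frac{P(\mathbf O_{1:t})-Q(\mathbf O_{1:t})}{P(\mathbf O_{1:t})+Q(\mathbf O_{1:t})}$$
is a martingale with $R_0=0$ and $|R_t|\le1$.

**Lemma A.4.** *There are $\mathcal F_t$-measurable variables $Y_{t,m}\in[0,1]$, for $t\ge1$ and $m\ge0$, such that*
$$|R_t-R_{t-1}|\lesssim\eta\Big(1+\sum_{m\ge0}(1+m)^kY_{t,m}\Big),\qquad \mathbb E[Y_{t,m}\mid\mathcal F_{t-m-2}]\lesssim e^{-\gamma m}.\tag{6}$$

*Proof.* Any $Y_{t,m}$ not defined below is zero.

*Step 1: The range where the laws are comparable.* Introduce a start symbol $\mathbf O_0=\#$ and put $P_*(\#v)=P(v)$. Set $B_\#=B$, and $B_a=A_aB_*$ for $a\in\mathcal O$. For every $a\in\mathcal O\cup\{\#\}$, we then have
$$P_*(av)=CA_vB_a\lesssim P_*(v).$$
Lemma A.2 gives a constant $c_1$ such that
$$|P_*(w)-Q_*(w)|\le c_1\eta(1+|w|)^k(P_*(w)+Q_*(w))$$
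for all words $w$, with or without an initial $\#$.

If $c_1\eta4^k>1/3$, then $\eta\gtrsim1$ and (6) is trivial. Otherwise, let $m_0\ge1$ be the largest integer with $c_1\eta(m_0+3)^k\le1/3$. Maximality gives
$$\eta(1+m_0)^k\gtrsim1.\tag{7}$$
For $|w|\le m_0+2$, either $P_*(w)=Q_*(w)=0$, or
$$\frac12\le\frac{P_*(w)}{Q_*(w)}\le2,\qquad\Big|\ln\frac{P_*(w)}{Q_*(w)}\Big|\lesssim\eta(1+|w|)^k.\tag{8}$$

*Step 2: Adding one symbol of memory.* Let $w=avo$, where $a\in\mathcal O\cup\{\#\}$, $o\in\mathcal O$, $|v|=m<m_0$ and $P_*(w)>0$. Define
$$\xi^P=\frac{P_*(o\mid av)}{P_*(o\mid v)}=1+\frac{J^P}{F^P},$$
where
$$F^P=P_*(av)P_*(vo),\qquad J^P=\det\left(\begin{bmatrix}C\\CA_o\end{bmatrix}A_v\begin{bmatrix}B_*&B_a\end{bmatrix}\right).$$
The two outer matrices are bounded and Lipschitz in $P$. By Cauchy–Binet, there is a constant $c_2$ with
$$|J^P|,\,|J^Q|\le c_2D(v),\qquad|J^P-J^Q|\lesssim\eta D(v).$$
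By (8), $F^P/F^Q\in[1/4,4]$, and both $|F^P/F^Q-1|$ and $|\ln\xi^P-\ln\xi^Q|$ are $\lesssim\eta(1+m)^k$.

Call $w$ *bad* if $8c_2D(v)>e^{-\gamma m}F^P$. If $w$ is not bad, then $\xi^P,\xi^Q\in[1/2,3/2]$, and
$$|\ln\xi^P-\ln\xi^Q|\lesssim\frac{|J^P-J^Q|}{F^P}+\frac{|J^Q|}{F^P}\Big|1-\frac{F^P}{F^Q}\Big|\lesssim\eta(1+m)^ke^{-\gamma m}.\tag{9}$$
If $w$ is bad, then
$$P_*(w)+Q_*(w)\lesssim\min\{P_*(av),P_*(vo)\}\le\sqrt{F^P}\lesssim e^{\gamma m/2}D(v)^{1/2}.$$
By Lemma A.3, the bad words of length $m+2$ have total $(P_*+Q_*)$-mass $\lesssim e^{-\gamma m}$.

*Step 3: Summing over memory lengths.* For $m<\min\{t,m_0\}$, let $Y_{t,m}$ indicate that $\mathbf O_{t-m-1:t}$ is bad. Given $\mathcal F_{t-m-2}$, this window equals $w$ with probability $\lesssim P_*(w)+Q_*(w)$. This follows from (5), or from the definition when $w$ begins with $\#$. The second bound in (6) therefore holds. Together with (8), this also shows that each such window has positive $P_*$- and $Q_*$-mass almost surely.

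Now let $o=\mathbf O_t$, and let $v$ consist of the preceding $\min\{t,m_0\}$ symbols, counting $\#$. Telescope over the suffixes of $v$, starting from $|\ln(P_*(o)/Q_*(o))|\lesssim\eta$. Since $\sum_m(1+m)^ke^{-\gamma m}\lesssim1$, Step 2 gives
$$\Big|\ln\frac{P_*(o\mid v)}{Q_*(o\mid v)}\Big|\lesssim\eta\Big(1+\sum_{m<m_0}(1+m)^kY_{t,m}\Big).\tag{10}$$
If $t\le m_0$, then $v=\#\mathbf O_{1:t-1}$, and the logarithm in (10) is the increment of $\ln(P/Q)$ at time $t$. Since $R_t=\tanh\big(\frac12\ln(P/Q)(\mathbf O_{1:t})\big)$, this proves (6) in that case.

*Step 4: The remote past.* Suppose $t>m_0$, and write $\mathbf O_{1:t}=uvo$ with $|v|=m_0$. Set
$$\widetilde P=P(uv)P_*(o\mid v),\qquad\widetilde Q=Q(uv)Q_*(o\mid v),\qquad\widetilde R_t=\frac{\widetilde P-\widetilde Q}{\widetilde P+\widetilde Q}.$$
As in Step 3, $|\widetilde R_t-R_{t-1}|$ is at most the left side of (10). This remains true if $P(uv)$ or $Q(uv)$ vanishes, because then $\widetilde R_t=R_{t-1}$. Moreover,
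$$P(uvo)-\widetilde P=\frac1{P_*(v)}\det\left(\begin{bmatrix}C\\CA_o\end{bmatrix}A_v\begin{bmatrix}B_*&A_uB\end{bmatrix}\right).$$
By (2), $\|A_uB\|\lesssim P(u)$, so $|P(uvo)-\widetilde P|\lesssim P(u)D(v)/P_*(v)$. The same difference is at most $P(uv)\lesssim P(u)P_*(v)$. The geometric mean of these two bounds gives
$$|P(uvo)-\widetilde P|\lesssim P(u)D(v)^{1/2},$$
and likewise for $Q$.

Put $Y_{t,m_0}=|R_t-\widetilde R_t|/2$. With $P$ and $Q$ evaluated at $uvo$, we have the identity
$$(P+Q)(R_t-\widetilde R_t)=(P-\widetilde P)(1-\widetilde R_t)-(Q-\widetilde Q)(1+\widetilde R_t).$$
Take absolute values, sum over the continuations $vo$ of positive probability, and divide by $P(u)+Q(u)$. This yields
$$\mathbb E[Y_{t,m_0}\mid\mathcal F_{t-m_0-1}]\lesssim\sum_{|v|=m_0}D(v)^{1/2}\lesssim e^{-\gamma m_0}.$$
The tower property gives the second bound in (6). By (7), $|R_t-\widetilde R_t|\lesssim\eta(1+m_0)^kY_{t,m_0}$, which gives the first. □

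### A.5 Proof of Theorem 3.4

Fix $r\ge1$, and define
$$V=\sum_{t=1}^T\Big((R_t-R_{t-1})^2+\mathbb E[(R_t-R_{t-1})^2\mid\mathcal F_{t-1}]\Big).$$

**Lemma A.5.** $\|V\|_r\lesssim\eta^2(T+r^{4k+10})$.

*Proof.* Put $Y'_{t,m}=\frac12(Y_{t,m}+\mathbb E[Y_{t,m}\mid\mathcal F_{t-1}])$ and $U_m=\sum_{t\le T}Y'_{t,m}$. The variables $Y'_{t,m}$ lie in $[0,1]$, are $\mathcal F_t$-measurable, and satisfy the second bound in (6). Cauchy–Schwarz with weights $(1+m)^{-2}$ gives
$$V\lesssim\eta^2\Big(T+\sum_m(1+m)^{2k+2}U_m\Big).$$

Split $U_m$ into $m+2$ sums according to $t$ modulo $m+2$. Let $U$ be one of them, with $s$ terms. Successive conditioning and the inequality $e^y\le1+2y$ on $[0,1]$ give $\mathbb Ee^U\le e^b$ with $0\le b\lesssim se^{-\gamma m}$. Since $\max\{x,0\}^r\le r^re^x$, it follows that $\|U\|_r\le b+r$. Hence
$$\|U_m\|_r\lesssim Te^{-\gamma m}+(m+2)r.$$
Minkowski's inequality also gives $\|U_m\|_r\lesssim Te^{-\gamma m/r}$.

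Use the first bound for $m\le2r\gamma^{-1}\ln T$. For larger $m$, use the second, noting that $Te^{-\gamma m/r}\le e^{-\gamma m/(2r)}$. We obtain
$$\sum_m(1+m)^{2k+2}\|U_m\|_r\lesssim T+r^{2k+5}\ln^{2k+4}(eT)+r^{2k+3}.$$
The middle term is at most $r^{4k+10}+\ln^{4k+8}(eT)\lesssim r^{4k+10}+T$. □

*Proof of Theorem 3.4.* We use the exponential supermartingale of Bercu & Touati (2008) and the Gaussian mixing argument of de la Peña et al. (2004).

For all real $x$, $e^{x-x^2/2}\le1+x+x^2/2$. Successive conditioning therefore gives $\mathbb E\exp(sR_T-s^2V/2)\le1$ for every real $s$. Let $y=\|V\|_r$. We may assume $y>0$, since otherwise $R_T=0$. Averaging over a centered Gaussian $s$ of variance $1/y$ gives
$$\mathbb E\Big[\sqrt{\tfrac y{y+V}}\;e^{2W}\Big]\le1,\qquad W=\frac{R_T^2}{4(y+V)}.$$
By Cauchy–Schwarz, $\mathbb Ee^W\le(\mathbb E\sqrt{1+V/y})^{1/2}\le2$, so $\|W\|_r\le2r$. Hölder's inequality and Lemma A.5 yield
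$$\|R_T\|_r\le2\|W\|_r^{1/2}\|y+V\|_r^{1/2}\le4\sqrt{ry}\lesssim\eta\sqrt{Tr+r^\kappa},\qquad\kappa=4k+11.$$

For $E\subseteq\mathcal O^T$, another application of Hölder's inequality gives
$$|P(E)-Q(E)|=2\,|\mathbb E[R_T\mathbf 1_E]|\le2\|R_T\|_r\,G(E)^{1-1/r}.$$
Considering separately $G(E)\ge e^{-r}$ and $G(E)<e^{-r}$ shows that $G(E)^{1-1/r}\le e\,(G(E)+e^{-r})$. This proves (3). □

## B Proof of Theorem 3.2

The Bretagnolle–Huber inequality (Tsybakov, 2009, Chapter 2) states that the two error probabilities of any test between two laws sum to at least $\frac12e^{-\rm KL}$, where ${\rm KL}$ is their Kullback–Leibler divergence. If one rule is a certificate for two systems with margins $\pm\Delta$, their data laws therefore satisfy
$${\rm KL}\ge\ln\frac1{4\delta}.\tag{11}$$
In either regime, the data contain at most $NL$ symbols.

### B.1 The Leading Term

Consider independent symbols with $\mathbb P(1)=x\in[1/4,1/2]$. These laws belong to $\mathfrak M(1,1/4)$. The divergence per symbol between two of them is at most $6(x-x')^2$, by comparison with the $\chi^2$ divergence.

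Let the DFA reject when the number $Z$ of ones is at least $T/2$, and let $g(x)$ be the violation probability. The function $g$ is continuous and increasing, with $g(1/2)\ge1/2$. Hoeffding's inequality gives $g(1/4)\le e^{-T/8}\le\delta_{\rm unsafe}/2$. Thus there are $a<b$ in $[1/4,1/2]$ with
$$g(a)=\delta_{\rm unsafe}-\Delta,\qquad g(b)=\delta_{\rm unsafe}+\Delta.$$

For $x\in[a,b]$, apply the data-processing inequality to the violation indicator under the parameters $1/2$ and $x$. Since $\delta_{\rm unsafe}\le1/200$,
$$6T(\tfrac12-x)^2\ge\tfrac12\ln\frac1{g(x)}-\ln2\ge\tfrac12\ln\frac1{8\delta_{\rm unsafe}}\ge\frac\ell4.$$
Consequently,
$$(\ln g)'(x)=\frac{\mathbb E_x[Z\mid Z\ge T/2]-Tx}{x(1-x)}\ge4T(\tfrac12-x)\ge\sqrt{2T\ell/3}.$$
Since $\ln g(b)-\ln g(a)\le4\Delta/\delta_{\rm unsafe}$, we obtain
$${\rm KL}\le6NL(b-a)^2\le\frac{144\,NL\,\Delta^2}{\delta_{\rm unsafe}^2\,T\ell}.$$
Together with (11), this proves (a). □

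### B.2 The Polylogarithmic Term

We adapt the moment-matching method used for finite mixtures (see Heinrich & Kahn, 2018) to a renewal process. Constants in this subsection depend only on $d$.

*The family.* For $x\in[0.4,0.6]^d$, arrange $d$ states in a cycle. State $i$ stays put with probability $x_i$ and advances otherwise. The transition from $d$ to $1$ emits $1$, and all other transitions emit $0$. Start the chain in its stationary distribution, which is proportional to $1/(1-x_i)$.

Let $\phi_x(z)=\prod_i(z-x_i)$. Let $h_j$ be the complete homogeneous symmetric polynomial of degree $j$, with $h_j=0$ for $j<0$. The gaps between ones are independent, with law and mean
$$f_x(t)=\phi_x(1)\,h_{t-d}(x),\qquad\tau_x=\phi_x'(1)/\phi_x(1).$$
In particular, $M(10^{t-1}1)=f_x(t)/\tau_x$.

Take $\alpha=\{0^i1:0\le i<d\}$ and $\beta=\{10^j:0\le j<d\}$. The entries of $H^M$ vanish for $i+j<d-1$ and equal $\phi_x(1)/\tau_x$ for $i+j=d-1$. Its determinant is therefore bounded away from zero, while its entries are at most one. Hence the whole family lies in a single class $\mathfrak M(d,\lambda)$ with $n=d$. Every entry of $S^d$ is at least $0.4^d$, so the mixing constants are also uniform.

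*The two systems.* Fix a monic polynomial $\psi$ of degree $d$ with distinct roots $y_i\in(-1,1)$. Fix $a>0$ so small that $\psi-a$ also has $d$ roots $\tilde y_i\in(-1,1)$. For large $T$, put
$$x_i=\tfrac12+y_i/T,\qquad\tilde x_i=\tfrac12+\tilde y_i/T,\qquad s=aT^{-d}.$$
Then $\phi_{\tilde x}=\phi_x-s$, so both $\phi(1)$ and $\tau$ change by factors $1+O(s)$. Subtracting the generating functions $\sum_jh_j(x)z^j=\prod_i(1-x_iz)^{-1}$ gives
$$h_j(\tilde x)-h_j(x)=s\,h_{j-d}(x,\tilde x),\tag{12}$$
where the last polynomial has $2d$ arguments.

*The data laws are close.* By (12), $|f_{\tilde x}(t)-f_x(t)|=O(s\,t^{2d}\,0.6^t)$. Both laws vanish for $t<d$, and $f_x(t)\ge0.4^t$ for $t\ge d$. Since $0.6^2/0.4<1$, their $\chi^2$ divergence is $O(s^2)$. The same holds for the size-biased laws $tf(t)/\tau$.

A stationary trajectory of length $m$ can be generated from one size-biased gap, a uniform position in that gap, and $m$ further independent gaps. By data processing, ${\rm KL}=O(NLs^2)=O(NLT^{-2d})$ in both regimes.

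*The violation probabilities are separated.* Let the DFA reject the language $10^*1$. The violation probability at horizon $T$ is $f(T-1)/\tau$. Put $j=T-1-d$. All arguments are within $1/T$ of $1/2$, so counting monomials gives
$$h_j(x)=\Theta(2^{-T}T^{d-1}),\qquad h_{j-d}(x,\tilde x)=\Theta(2^{-T}T^{2d-1}).$$
By (12), for large $T$, the two violation probabilities and their difference are all $\Theta(2^{-T}T^{d-1})$.

Let $\delta_{\rm unsafe}$ be their midpoint. The margins are then $\pm\Delta$ with $\Delta=\Theta(\delta_{\rm unsafe})$, and $\ell=\Theta(T)$. Inequality (11) gives $NL\ge c'\ell^{2d}\ln(1/(4\delta))$ for a suitable $c'>0$, which proves (b). □
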